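# On First and Second Order Optimality Conditions for Abs-Normal NLP without Kink Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegerhorst-Schultchen and Steinbach obtained optimality conditions for NLPs in abs-normal form under the linear independence kink qualification (LIKQ). We remove this assumption. For $C^1$ data, every local minimizer has a *multiplier field*: a continuous family of nontrivial Fritz John multipliers on the cube spanned by the branch signatures, with one normal growth inequality on each facet. For $C^2$ data, every critical direction has a field with nonnegative curvature. Under LIKQ the known conditions are recovered. With equality constraints, the new conditions can exclude points that satisfy both the branchwise Fritz John conditions and directional M-stationarity. The first order condition is optimal in the following sense: if a field exists, then the point strictly minimizes an abs-normal NLP with the same piecewise linearization, possibly with more switching variables. Hence a field implies every necessary condition that depends on the piecewise linearization alone.

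*Date:* January 2027. *Mathematics Subject Classification:* 49J52, 90C30, 90C46.

*Key words and phrases.* Nonsmooth NLP, abs-normal form, Fritz John conditions, normal growth, piecewise linearization.

## 1. Introduction

The abs-normal form of Griewank and Walther [6, 7] describes functions built from smooth operations and nested absolute values. Hegerhorst-Schultchen and Steinbach [10] developed the corresponding theory of constrained optimization. Under LIKQ, a local minimizer has one multiplier that satisfies tangential stationarity, normal growth and a second order condition on the trunk problem. LIKQ is restrictive: it fails, for instance, whenever there are more active kinks and equality constraints than variables.

Later work has largely used the relation to mathematical programs with complementarity constraints (MPCCs). Abadie and Guignard type qualifications lead to B- and M-stationarity [9, 11]. Under the Guignard condition for MPCCs, Harder [8] showed that an M-multiplier can be chosen to fit any prescribed branch. Second order conditions for disjunctive programs are given in [4, 1]. Without any qualification, two kinds of multiplier rules are available. One may apply the Fritz John conditions to each branch separately, or use Gfrerer's directional M-multipliers in Fritz John form [4]. Neither rule relates the multipliers of different branches or directions to each other.

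This paper shows that such a relation is necessary for optimality. The branch multipliers can be joined continuously while their components for objective and constraints never vanish together. This holds at first order for $C^1$ data (Theorem 11), and at second order along each critical direction for $C^2$ data (Theorem 13). Theorem 12 is a converse to the first order result. The additional information concerns equality constraints. If there are none, the multipliers can be joined by interpolation.

Several ingredients are borrowed. The fixed point iteration is of Lyusternik–Graves type [5], and the Poincaré–Miranda argument in Lemma 8 is due to Harder [8]. That the persistence of zeros of a piecewise linear map is an extension problem for maps into spheres is a theme of Franek and Krčál [3]. Parabolic scaling and the sufficient condition in Theorem 14 are classical [2]. To our knowledge, Theorems 11–13 are new.

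Sect. 2 fixes the setting, and Sect. 3 introduces multiplier fields. The optimality conditions are proved for localized switching in Sect. 4 and in general in Sect. 5. Sect. 6 concludes. Numbered results of [10] refer to its version of March 2019.

**Notation.** The absolute value $|\cdot|$ acts componentwise, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{clip}$ truncates each component to $[-1,1]$. For signatures with entries in $\{-1,0,1\}$ we write $\sigma\ge\tau$ if $\sigma_i=\tau_i$ whenever $\tau_i\neq0$. We set $\alpha(\sigma)=\{i:\sigma_i=0\}$ and
$$\operatorname{abs}_\sigma(\zeta)_i=\begin{cases}|\zeta_i|,& i\in\alpha(\sigma),\\ \sigma_i\zeta_i,& i\notin\alpha(\sigma).\end{cases}$$

## 2. Problem Formulation

### 2.1. Abs-Normal NLP

**Definition 1** (Abs-Normal NLP). Let $\mathcal I\ni0$ and $\mathcal E$ be disjoint finite index sets. An *abs-normal NLP* is a problem
$$\min_{x\in\mathbb R^n}\ F_0(x)\quad\text{s.t.}\quad F_j(x)\le0\ \ (j\in\mathcal I\setminus\{0\}),\qquad F_j(x)=0\ \ (j\in\mathcal E),\tag{1}$$
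where
$$F(x)=c_F(x,|z|),\qquad z=c_Z(x,|z|)\in\mathbb R^s.$$
The data $c=(c_F,c_Z)$ are at least $C^1$ on an open set, and component $i$ of $c_Z$ depends only on $x$ and $|z_1|,\dots,|z_{i-1}|$.

Forward substitution defines $z(x)$. The standard form of [10] is the case where $\mathcal I=\{0\}$ and $F_0$ is smooth.

Fix a feasible point $x^*$. After dropping inactive inequalities and shifting the objective, we may assume $F(x^*)=0$. Put
$$z^*=z(x^*),\qquad \sigma^*=\operatorname{sign}z^*,\qquad \alpha^*=\alpha(\sigma^*),\qquad \xi^*=(x^*,|z^*|).$$
Derivatives of $c$ without an argument are taken at $\xi^*$. The switching is *localized* if $z^*=0$.

### 2.2. Piecewise Linearization

**Definition 2** (Piecewise Linearization, Critical Directions). For $d\in\mathbb R^n$ define $\Delta z(d)$, $\hat d$ and $\Delta F(d)$ by
$$\hat d=\bigl(d,\operatorname{abs}_{\sigma^*}\Delta z(d)\bigr),\qquad \Delta z(d)=c_Z'\hat d,\qquad \Delta F(d)=c_F'\hat d .$$
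The map $\Delta F$ is the *piecewise linearization* at $x^*$. A direction $d$ is *critical* if $\Delta F_{\mathcal I}(d)\le0$ and $\Delta F_{\mathcal E}(d)=0$. Its signature $\sigma^d\ge\sigma^*$ has the entries $\sigma_i^d=\operatorname{sign}\Delta z_i(d)$ for $i\in\alpha^*$.

Forward substitution gives $z(x^*+d)=z^*+\Delta z(d)+o(\|d\|)$ and $F(x^*+d)=\Delta F(d)+o(\|d\|)$. Thus $\Delta F$ is the directional derivative of $F$ and does not depend on the chosen abs-normal form.

**Example 3.** For $\gamma\in\{0,1\}$ consider
$$\min_{x\in\mathbb R^2}\ -x_2-\gamma|z_3|\quad\text{s.t.}\quad x_1+\tfrac12(|z_1|-|z_2|)=0,\qquad z=(x_1-x_2,\ x_1+x_2,\ x_1),$$
at $x^*=0$, with $\mathcal E=\{1\}$. The switching is localized and $\Delta F=F$. The critical directions are those with $|d_1|\le d_2$.

## 3. Multiplier Fields

**Definition 4** (Multiplier). A *multiplier* is a pair $(\nu,\lambda)\in\mathbb R^{\mathcal I\cup\mathcal E}\times\mathbb R^s$ with $\nu\ne0$, $\nu_{\mathcal I}\ge0$ and
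$$\nu^T\partial_1c_F+\lambda^T\partial_1c_Z=0\qquad\text{(tangential stationarity)}.\tag{2}$$
We associate with it the vector $\mu$ given by $\mu^T=\nu^T\partial_2c_F+\lambda^T\partial_2c_Z$. For $C^2$ data we also set $H(\nu,\lambda)=(\nu^Tc_F+\lambda^Tc_Z)''(\xi^*)$.

Nontriviality is required of $\nu$ itself, so a degenerate switching system alone does not produce a multiplier. In this notation the normal growth condition of [10] is $\mu_i\ge|\lambda_i|$ for $i\in\alpha^*$. We distribute its two halves over opposite facets of a cube.

**Definition 5** (Multiplier Field). Let $\sigma\ge\sigma^*$, $\alpha=\alpha(\sigma)$ and $T=[-1,1]^\alpha$. A *field of signature $\sigma$* is a continuous map $t\mapsto(\nu(t),\lambda(t))$ from $T$ to the set of multipliers such that, for all $t\in T$,
$$\begin{aligned}\mu_i(t)&=\sigma_i\lambda_i(t)&&\text{for } i\notin\alpha,\\ \mu_i(t)&\ge t_i\lambda_i(t)&&\text{for } i\in\alpha\text{ with }|t_i|=1\qquad\text{(normal growth)}.\end{aligned}\tag{3}$$

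At a vertex of $T$, conditions (2) and (3) are the Fritz John conditions of a branch problem. By (2) and (3), every value of a field satisfies
$$\nu^T\Delta F(d)=\sum_{i\in\alpha^*}\bigl(\mu_i|\Delta z_i(d)|-\lambda_i\Delta z_i(d)\bigr)\qquad\text{for all }d\in\mathbb R^n.\tag{4}$$

Suppose every vertex has a multiplier satisfying (3). Multilinear interpolation gives a field if all these multipliers have $\nu_0>0$, or if $\mathcal E=\emptyset$. In general the interpolated $\nu$ may vanish.

By [10, Lemmas 16 and 45], LIKQ says that the linear system consisting of (2) and $\mu_i=\sigma^*_i\lambda_i$ for $i\notin\alpha^*$ has no nonzero solution with $\nu_0=0$. We use the same definition when inequalities are present.

**Lemma 6.** *Assume LIKQ. The values of all fields are positive multiples of one multiplier $(\nu^*,\lambda^*)$ with $\nu_0^*=1$. If a field of signature $\sigma^*$ exists, then $\mu_i^*\ge|\lambda_i^*|$ for all $i\in\alpha^*$.*

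*Proof.* Every value solves the linear system just described, whose solutions are determined by $\nu_0$. Hence $\nu_0>0$, and all values are proportional. The facets $t_i=\pm1$ give $\mu_i^*\ge\pm\lambda_i^*$. □

**Lemma 7** (Interpolation). *Let $\nu\colon T\to\mathbb R^{\mathcal I\cup\mathcal E}\setminus\{0\}$ be continuous. Suppose that each $\nu(t)$ can be completed to a multiplier satisfying (3) at $t$. Then there is a piecewise affine field whose values are convex combinations of these multipliers.*

*Proof.* Triangulate $T$ so that every face is a subcomplex, and so finely that the affine interpolant of $\nu$ has no zero. Interpolate the multipliers given at the vertices of the triangulation. If $t$ lies in a facet, then so do all vertices of the smallest simplex containing $t$. Hence (3) is preserved. □

A field contains individual multipliers with further properties.

**Lemma 8.**

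*(a) Let $d$ be critical. The restriction of a field of signature $\sigma^*$ to the face $\{t_i=\sigma_i^d \text{ for } i\in\alpha^*\setminus\alpha(\sigma^d)\}$ is a field of signature $\sigma^d$. Every field of signature $\sigma^d$ satisfies $\nu_j\Delta F_j(d)=0$ for all $j$.*

*(b) For every field of signature $\sigma$ and every $\kappa\in\{-1,1\}^{\alpha(\sigma)}$, some value of the field satisfies*
$$\mu_i\ge|\lambda_i|\quad\text{or}\quad\mu_i=\kappa_i\lambda_i\qquad\text{for each }i\in\alpha(\sigma).\tag{5}$$

*Proof.* (a) In both situations, each term on the right of (4) is nonnegative and each $\nu_j\Delta F_j(d)$ is nonpositive. So all of them vanish.

(b) Put $\psi_i=\min\{\mu_i-\kappa_i\lambda_i,\ \max\{0,-\mu_i-\kappa_i\lambda_i\}\}$. By (3), $\psi_i\ge0$ on the facet $t_i=\kappa_i$ and $\psi_i\le0$ on the opposite facet. The Poincaré–Miranda theorem states that continuous functions with these signs have a common zero in $T$. At this zero (5) holds. □

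Condition (5) implies the branch condition $\mu_i\ge\kappa_i\lambda_i$. It also implies M-stationarity, which reads
$$\mu_i\ge|\lambda_i|\quad\text{or}\quad|\mu_i|=|\lambda_i|.$$
For $\sigma=\sigma^d$, Lemma 8 therefore yields a directional M-multiplier in the sense of [4] that also fits a prescribed branch.

**Example 9** (Fields for Example 3). Tangential stationarity reads
$$\nu_1+\lambda_1+\lambda_2+\lambda_3=0,\qquad \lambda_2-\lambda_1=\nu_0,$$
and we have $\mu=(\nu_1/2,-\nu_1/2,-\gamma\nu_0)$. Consider the two multipliers
$$\nu=\pm(0,1),\qquad \lambda=\mp(\tfrac12,\tfrac12,0).$$
The first satisfies (5) whenever $\kappa_2=1$, and the second whenever $\kappa_1=-1$. For a critical $d\ne0$, the first (if $d_1\ge0$) or the second (if $d_1\le0$) is a constant field of signature $\sigma^d$. Only the branches with $(\kappa_1,\kappa_2)=(1,-1)$ remain.

*Let $\gamma=0$.* These branches have the multiplier $\nu=(1,0)$, $\lambda=(-\frac12,\frac12,0)$. So the branchwise Fritz John conditions and directional M-stationarity hold.

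However, (5) cannot be satisfied on these branches. It forces $\lambda_3=0$, which gives
$$\mu_1+\lambda_1=\mu_2-\lambda_2=-\tfrac{\nu_0}{2},\qquad \mu_1-\lambda_1=\tfrac{\nu_0}{2}+\nu_1,\qquad\mu_2+\lambda_2=\tfrac{\nu_0}{2}-\nu_1 .$$
If $\nu_0>0$, then (5) requires the last two expressions to vanish, which is impossible. If $\nu_0=0$, both must be nonnegative, so $\nu=0$.

*Let $\gamma=1$.* Now (5) holds on the remaining branches with $\nu=(1,\kappa_3)$ and $\lambda=(-\frac12,\frac12,-\kappa_3)$. Thus all pointwise conditions of Lemma 8 can be met.

Still there is no field of signature $0$. Follow the three edges
$$(1,1,1)\to(-1,1,1)\to(-1,1,-1)\to(-1,-1,-1).$$
On these edges apply (4) with $d=(1,1)$, $(0,1)$ and $(-1,1)$, respectively. Each time the right side is nonnegative, while $\Delta F_0(d)<0=\Delta F_1(d)$. So $\nu_0=0$, and hence $\nu_1\neq0$, along the entire path. The directions $(1,0)$ and $(-1,0)$ give $\nu_1\ge0$ at the start and $\nu_1\le0$ at the end. This contradicts continuity.

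## 4. Localized Case

We first construct fields for limits of rescaled problems. The optimality conditions then follow from two different scalings.

### 4.1. Perturbed Abs-Linear Systems

Fix a signature $\sigma$, and let $\alpha=\alpha(\sigma)$ and $T=[-1,1]^\alpha$. In this subsection $\mathcal I$ need not contain $0$. Write $w=(u,\theta)\in\mathbb R^n\times\mathbb R$ and $W=\{w:\theta\ge0\}$.

Let $C=(C_F,C_Z)$ be linear in $(w,y)\in\mathbb R^{n+1}\times\mathbb R^s$, with component $i$ of $C_Z$ independent of $y_i,\dots,y_s$. Define $\zeta(w)$, $y(w)$ and $\Phi(w)$ by
$$\zeta=C_Z(w,y),\qquad y=\operatorname{abs}_\sigma\zeta,\qquad\Phi=C_F(w,y).\tag{6}$$
Multipliers and fields for $C$ are defined as in Sect. 3, with $\partial_uC$ and $\partial_yC$ in place of $\partial_1c$ and $\partial_2c$.

**Proposition 10.** *Let $C^r$, $r>0$, have the same triangular structure as $C$. Assume that, on every compact subset of $\{\theta>0\}\times\mathbb R^s$, the maps $C^r$ are defined and $C^1$ for small $r$ and converge to $C$ in $C^1$ as $r\downarrow0$. Define $\zeta^r,y^r,\Phi^r$ by (6) with $C^r$ in place of $C$.*

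*Suppose that, on every compact subset of $\{\theta>0\}$, the system*
$$\Phi^r_{\mathcal I}(w)<0,\qquad\Phi^r_{\mathcal E}(w)=0\tag{7}$$
*has no solution for small $r$. Then $C$ has a field of signature $\sigma$ with*
$$\nu(t)^T\partial_\theta C_F+\lambda(t)^T\partial_\theta C_Z\ge0\qquad\text{for all }t\in T.\tag{8}$$

*Proof.* By forward substitution, $\zeta,y,\Phi$ are globally Lipschitz, and $\zeta^r,y^r,\Phi^r$ converge to them uniformly on compact subsets of $\{\theta>0\}$.

*Step 1: Signature cones.* For $\tau\in\{-1,0,1\}^\alpha$ let
$$P_\tau=\{w\in W:\ \zeta_i(w)\in\tau_i\mathbb R_+\text{ for all }i\in\alpha\}.$$
Replace $|\zeta_i|$ by $\tau_i\zeta_i$ in (6) for $i\in\alpha$. Induction over the components shows that the resulting linear system defines the same set and agrees with (6) on it. So $P_\tau$ is a convex polyhedral cone on which $\zeta,y,\Phi$ are linear. Moreover, $\tau\le\tau'$ implies $P_\tau\subset P_{\tau'}$.

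Let $\beta(\tau)$ be the set of those $i\in\alpha$ for which $\zeta_i$ does not vanish identically on $P_\tau$. By adding suitable points of the cone, choose $p_\tau\in P_\tau$ with $\tau_i\zeta_i(p_\tau)\ge1$ for all $i\in\beta(\tau)$.

*Step 2: Base points.* For $t\in T$ put $\tau(t)_i=t_i$ if $|t_i|=1$, and $\tau(t)_i=0$ otherwise. The barycentric subdivision of $T$ has the vertices $\tau\in\{-1,0,1\}^\alpha$, and its simplices are the chains $\tau^0<\dots<\tau^l$. Let $p\colon T\to W$ be affine on each simplex with $p(\tau)=p_\tau$.

In the relative interior of such a simplex we have $\tau(t)=\tau^0$. All the points $p_{\tau^k}$ lie in $P_{\tau^l}$, where $\zeta$ is linear, and $\beta(\tau^0)\subset\beta(\tau^k)$. Therefore $\tau(t)_i\zeta_i(p(t))\ge1$ for $i\in\beta(\tau(t))$.

Now set
$$\hat\tau(t)=\tau(\operatorname{clip}(2t))\ge\tau(t),\qquad q(t)=p(\operatorname{clip}(2t))+(0,\eta).$$
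For a sufficiently small fixed $\eta>0$ we obtain
$$\hat\tau(t)_i\,\zeta_i(q(t))\ge\tfrac12\qquad\text{for all }t\in T,\ i\in\beta(\hat\tau(t)).\tag{9}$$

We claim that, for $v\in P_{\hat\tau(t)}$,
$$(\zeta,y,\Phi)(q(t)+v)=(\zeta,y,\Phi)(q(t))+(\zeta,y,\Phi)(v).\tag{10}$$
The identity for $\zeta_i$ follows from those for $y_1,\dots,y_{i-1}$. It passes to $y_i$ in each of three cases:

- If $i\notin\alpha$, then $y_i$ is linear in $\zeta_i$.
- If $i\in\beta(\hat\tau(t))$, then $\zeta_i(q(t))$ and $\zeta_i(v)$ both lie in $\hat\tau(t)_i\mathbb R_+$.
- Otherwise $\zeta_i(v)=0$.

The identity for $\Phi$ follows from that for $y$.

*Step 3: A least squares problem.* Let $A=\mathbb R_+^{\mathcal I}\times\{0\}^{\mathcal E}$. For $h\in\mathbb R^\alpha$ let
$$K(h)=\{v\in W:\ \zeta_i(v)\text{ lies in the closed interval between }0\text{ and }h_i\text{ for all }i\in\alpha\}.$$
If $h$ lies in the closed orthant with signature $\kappa\in\{-1,1\}^\alpha$, then
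$$K(h)=\{v\in P_\kappa:\ \kappa_i\zeta_i(v)\le\kappa_ih_i \text{ for all } i\in\alpha\}.$$
This is a polyhedron that contains $0$ and on which $\Phi$ is linear.

For $b\in\mathbb R^{\mathcal I\cup\mathcal E}$ let $S(h,b)$ be the point of least norm among the solutions of
$$\min\ \|\Phi(v)+a+b\|^2\quad\text{s.t.}\quad (v,a)\in K(h)\times A.\tag{11}$$
Thus $S$ is defined by two consecutive convex quadratic programs. Split their KKT conditions according to the orthant of $h$ and the active sets. This represents the graph of $S$ as a finite union of projections of polyhedra, hence of polyhedra.

As $S$ is single-valued and defined everywhere, it is affine on each of finitely many closed polyhedra that cover its domain. So $S$ is globally Lipschitz, with a constant $\ell$. Also $S(h,0)=0$.

Let $\mathbf 1\in A$ have the entry $1$ for every $j\in\mathcal I$. Choose, in this order,
$$\omega>\max_{t\in T}\|\Phi(q(t))+\mathbf 1\|,\qquad \varrho=\ell\omega,\qquad R>\max_{\|v\|\le\varrho}\|\zeta(v)\|_\infty .$$
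Put $h(t)=R\,(2t-\operatorname{clip}(2t))$. Then $K(h(t))\subset P_{\hat\tau(t)}$, and $h_i(t)=Rt_i$ whenever $|t_i|=1$.

*Step 4: The perturbation along the cones.* On $V_t=\{v\in P_{\hat\tau(t)}:\|v\|\le\varrho\}$ define
$$e^r(t,v)=\Phi^r(q(t)+v)-\Phi(v)+\mathbf 1 .$$
All the points $q(t)+v$ lie in one compact convex subset of $\{\theta\ge\eta\}$. By (10) we have $\|e^r(t,v)\|\le\omega$ for small $r$.

Call a family of functions on the sets $V_t$ *flat* if their Lipschitz constants tend to zero as $r\downarrow0$, uniformly in $t$. We show that $e^r(t,\cdot)$ is flat. Write $q=q(t)$ and
$$D^r(v)=\zeta^r(q+v)-\zeta(v),\qquad E^r(v)=y^r(q+v)-y(v).$$
Since $C$ is linear,
$$D^r(v)=(C_Z^r-C_Z)\bigl(q+v,\,y^r(q+v)\bigr)+C_Z\bigl(q,E^r(v)\bigr).\tag{12}$$

Suppose that $E_1^r,\dots,E_{i-1}^r$ are flat. Then $y_1^r(q+\cdot),\dots,y^r_{i-1}(q+\cdot)$ have bounded Lipschitz constants. Triangularity and $C^1$ convergence show that both terms in component $i$ of (12) are flat. So $D_i^r$ is flat.

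Next, for small $r$,
$$E_i^r=\begin{cases}\sigma_iD_i^r,& i\notin\alpha,\\ \hat\tau(t)_iD_i^r,& i\in\beta(\hat\tau(t)),\\ |D_i^r|,&\text{otherwise}.\end{cases}$$
In the second case, (9), (10) and uniform convergence determine the sign of $\zeta_i^r(q+v)$. In the third case $\zeta_i(v)=0$. Hence $E_i^r$ is flat, which completes the induction. The analogue of (12) for $C_F$ now shows that $e^r(t,\cdot)$ is flat.

*Step 5: The fixed point.* Fix a small $r$, and let $S_v$ denote the $v$-component of $S$. The map
$$b\mapsto e^r\bigl(t,S_v(h(t),b)\bigr)$$
sends the ball $\|b\|\le\omega$ into itself. It is a contraction uniformly in $t$, and it is jointly continuous in $(t,b)$. Its fixed point $b(t)$ is therefore continuous in $t$.

With $(v,a)=S(h(t),b(t))$, define
$$\nu(t)=\Phi(v)+a+b(t)=\Phi^r(q(t)+v)+\mathbf 1+a .$$
This function is continuous. It has no zero, since a zero would give a solution of (7).

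In (11) we may increase $a_j$ for $j\in\mathcal I$, so $\nu_{\mathcal I}(t)\ge0$. Now let $w\in P_{\tau(t)}$. Both $v$ and $w$ lie in $P_{\hat\tau(t)}$. If $|t_i|<1$, then $\zeta_i(w)=0$. If $|t_i|=1$, then $|\zeta_i(v)|<R=|h_i(t)|$. Consequently $v+\varepsilon w\in K(h(t))$ for small $\varepsilon>0$, and optimality in (11) gives
$$\nu(t)^T\Phi(w)\ge0\qquad\text{for all }w\in P_{\tau(t)}.\tag{13}$$

*Step 6: Multipliers of the switching system.* Fix $t$ and put $\tau=\tau(t)$. Consider the polyhedral cone of all pairs $(w,\zeta)$ with $w\in W$ and $\zeta_i\in\tau_i\mathbb R_+$ for $i\in\alpha$. On this cone $y=\operatorname{abs}_\sigma\zeta$ is linear in $\zeta$.

By (13), $\nu(t)^TC_F(w,y)\ge0$ at all points of the cone that satisfy $C_Z(w,y)=\zeta$. Farkas' lemma yields $\lambda$ such that
$$\nu(t)^TC_F(w,y)+\lambda^T\bigl(C_Z(w,y)-\zeta\bigr)\ge0$$
on the whole cone. Varying $u$, $\theta$ and each $\zeta_i$ separately gives (2), (8) and (3). Lemma 7 now provides a field, and (8) is preserved under convex combinations. □

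### 4.2. First Order Conditions

For the rest of this section let $z^*=0$. Then $\sigma^*=0$ and $c(\xi^*)=0$.

**Theorem 11** (First Order Necessary Conditions). *Let $c$ be $C^1$, and let $x^*$ be a local minimizer of (1). Then there exists a multiplier field of signature $\sigma^*$.*

*Proof.* Apply Proposition 10 with $\sigma=\sigma^*$ and
$$C^r(u,\theta,y)=r^{-1}\bigl[c(\xi^*+r(u,y))-c(\xi^*)\bigr],\qquad C(u,\theta,y)=c'(\xi^*)(u,y).$$
Here $z(x^*+ru)=z^*+r\zeta^r$ and $F(x^*+ru)=r\Phi^r$. A solution of (7) would give a feasible point near $x^*$ with a smaller objective value. □

By Lemma 6, this contains [10, Corollary 26]. By Example 9, the origin is not a local minimizer in Example 3, and it cannot be made one by adding higher order terms to $c$.

**Theorem 12** (Converse). *Let $x^*$ be feasible for (1), and suppose that a field of signature $\sigma^*$ exists. Then there is an abs-normal NLP with the same index sets $\mathcal I,\mathcal E$ and with functions $\tilde F$ such that:*

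1. *its data are polynomials of degree at most two;*
2. *$\tilde F(x^*)=0$, and its piecewise linearization at $x^*$ is $\Delta F$;*
3. *$x^*$ is its unique global minimizer.*

*The new problem may have more switching variables. If $F_0$ is smooth, then so is $\tilde F_0$.*

*Proof.* By Lemma 7 we may assume that the field is piecewise affine. For $\zeta\in\mathbb R^{\alpha^*}$ define
$$\Psi(\zeta,\theta)=\begin{cases}\theta\,\nu_{\mathcal E}(\operatorname{clip}(\zeta/\theta)),&\theta>0,\\0,&\theta\le0.\end{cases}$$
This map is continuous, positively homogeneous and piecewise linear. Every real-valued continuous piecewise linear function is a finite maximum of finite minima of its linear pieces [12, Proposition 2.2.2]. Hence $\Psi$ has an abs-normal form with linear data.

For a constant $\Gamma>0$ put
$$\begin{aligned}\tilde F_j(x^*+d)&=\Delta F_j(d)+\Gamma\|d\|^2,&&j\in\mathcal I,\\ \tilde F_{\mathcal E}(x^*+d)&=\Delta F_{\mathcal E}(d)+\Gamma\,\Psi\bigl(\Delta z_{\alpha^*}(d),\|d\|^2\bigr).\end{aligned}$$
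These functions have an abs-normal form with data of degree at most two. They differ from $\Delta F$ by $O(\|d\|^2)$. This proves 1, 2 and the smoothness statement.

Let $d\ne0$ and $t=\operatorname{clip}(\Delta z_{\alpha^*}(d)/\|d\|^2)$, and consider (4) at $t$. The terms with $|t_i|=1$ are nonnegative by (3). In all other terms $|\Delta z_i(d)|<\|d\|^2$. Therefore
$$\nu(t)^T\Delta F(d)\ge-M\|d\|^2,\qquad M=\max_T\bigl(\|\mu\|_1+\|\lambda\|_1\bigr).$$
Since $\nu$ never vanishes and $\nu_{\mathcal I}\geq 0$, the continuous function $\sum_{j\in\mathcal I}\nu_j+\|\nu_{\mathcal E}\|^2$ has a positive minimum $m_0$ on $T$. For $\Gamma=(M+1)/m_0$ we obtain
$$\nu(t)^T\tilde F(x^*+d)\ge\|d\|^2 .$$
If $x^*+d$ is feasible, the left side is at most $\nu_0(t)\tilde F_0(x^*+d)$. Hence $\tilde F_0(x^*+d)>0$, which proves 3. □

Consider any property of $\Delta F$ that holds at all local minimizers of all abs-normal NLPs with the given index sets. By Theorem 12, this property holds whenever a field exists. In this sense no condition on the piecewise linearization can add anything to Theorem 11.

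### 4.3. Second Order Conditions

**Theorem 13** (Second Order Necessary Conditions). *Let $c$ be $C^2$, and let $x^*$ be a local minimizer of (1). For every critical direction $d$ there exists a field of signature $\sigma^d$ such that*
$$\hat d^{\,T}H(\nu(t),\lambda(t))\,\hat d\ge0\qquad\text{for all }t.\tag{14}$$

*Proof.* Define
$$C^r(u,\theta,y)=r^{-2}\Bigl[c\bigl(\xi^*+r\sqrt\theta\,\hat d+r^2(u,y)\bigr)-c(\xi^*)-r\sqrt\theta\,c'(\xi^*)\hat d\Bigr].$$
On compact subsets of $\{\theta>0\}\times\mathbb R^s$, Taylor's theorem gives uniform convergence to
$$C(u,\theta,y)=c'(\xi^*)(u,y)+\tfrac\theta2\,c''(\xi^*)[\hat d,\hat d].$$
The derivatives converge as well. With $\xi=\xi^*+r\sqrt\theta\,\hat d+r^2(u,y)$ they are
$$\partial_{(u,y)}C^r=c'(\xi),\qquad\partial_\theta C^r=\frac{(c'(\xi)-c'(\xi^*))\hat d}{2r\sqrt\theta}.$$

Take $\sigma=\sigma^d$ in (6), and let $x=x^*+r\sqrt\theta\,d+r^2u$. For small $r$, uniformly on compact subsets of $\{\theta>0\}$, the vector
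$$z=z^*+r\sqrt\theta\,\Delta z(d)+r^2\zeta^r$$
satisfies
$$|z|=|z^*|+r\sqrt\theta\,\operatorname{abs}_{\sigma^*}\Delta z(d)+r^2y^r.\tag{15}$$
Thus $z$ solves the switching system at $x$, and
$$F(x)=r\sqrt\theta\,\Delta F(d)+r^2\Phi^r(u,\theta).$$

If $j\in\mathcal I$ and $\Delta F_j(d)<0$, then $F_j(x)<0$ for small $r$. Delete these rows from $C_F$ and $C_F^r$. For all remaining rows $F_j(x)=r^2\Phi_j^r$, so local minimality excludes solutions of (7).

Apply Proposition 10 and set $\nu_j=0$ for the deleted rows. Then (8) is (14). □

By Lemma 8(b), each branch that contains $d$ has an M-multiplier that satisfies both its normal growth inequalities and (14). The classical sufficient condition differs from Theorem 13 only in the strictness of (14) and in using just the vertices of the cube. We include its proof for completeness.

**Theorem 14** (Second Order Sufficient Conditions). *Let $c$ be $C^2$, and let $x^*$ be feasible. Suppose that, for every critical $d\ne0$ and every vertex $t$ of $[-1,1]^{\alpha(\sigma^d)}$, some multiplier satisfies (3) at $t$ for $\sigma=\sigma^d$ together with $\hat d^{\,T}H(\nu,\lambda)\hat d>0$. Then there is $\varepsilon>0$ such that $F_0(x)\ge\varepsilon\|x-x^*\|^2$ for all feasible $x$ near $x^*$.*

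*Proof.* Otherwise there are feasible points $x_k\to x^*$ with $r_k=\|x_k-x^*\|>0$ and $F_0(x_k)\le r_k^2/k$. Put $z_k=z(x_k)$. Passing to a subsequence, we may assume that $(x_k-x^*)/r_k\to d$ and that $|z_k|=\operatorname{diag}(\kappa)z_k$ for a fixed $\kappa\in\{-1,1\}^s$. Then $d$ is critical and $\kappa\ge\sigma^d$.

Take the multiplier for the vertex determined by $\kappa$. Taylor expansion and (2) give
$$\nu^TF(x_k)=\sum_{i=1}^s(\mu_i-\kappa_i\lambda_i)\bigl(|z_{k,i}|-|z_i^*|\bigr)+\tfrac12r_k^2\,\hat d^{\,T}H(\nu,\lambda)\hat d+o(r_k^2).\tag{16}$$
The sum is nonnegative by (3), while the left side is at most $\nu_0r_k^2/k$. This is a contradiction. □

For the standard form of [10] under LIKQ, every vector in the nullspace of the active Jacobian is critical by (4). Lemma 6 and Theorem 13 then give [10, Theorem 19]. With strict normal growth, (4) shows that there are no other critical directions, and Theorem 14 gives [10, Theorem 27].

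**Example 15.** Take $\gamma=1$ in Example 3 and replace $x_2$ by $x_2^2$. Then $\Delta F(d)=(-|d_1|,d_1)$. Every linearized branch problem has the optimal value zero, hence a multiplier with $\nu_0=1$. So the first order field exists.

The critical directions are the multiples of $d=(0,1)$. For this direction $\sigma^d=0$, and (14) reads
$$\lambda_2-\lambda_1\ge\nu_0 .$$
The multipliers of Example 9 satisfy this with equality. They meet (5) on every branch, so the pointwise second order conditions hold.

On the other hand, the path argument of Example 9 used only directions with nonnegative second component. It therefore remains valid when the equation $\lambda_2-\lambda_1=\nu_0$ is relaxed to the inequality above. No field satisfies (14), and Theorem 13 excludes the origin.

## 5. General Non-Localized Case

An inactive switching variable keeps its sign near $x^*$. It contributes an equation to (3) and no coordinate to the cube. With the identification $\lambda_{+,i}=\sigma_i^*\lambda_i$, these equations are the additional tangential stationarity conditions of the split form in [10].

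**Theorem 16.** *Theorems 11–14 hold for arbitrary $z^*=z(x^*)$.*

*Proof.* Sect. 3 and Proposition 10 already allow nonzero entries in the signature. We check the remaining points.

For Theorem 11, note that $|z^*+r\zeta|=|z^*|+r\operatorname{abs}_{\sigma^*}\zeta$ for bounded $\zeta$ and small $r$. Hence the stated formulas for $z(x^*+ru)$ and $F(x^*+ru)$ remain valid.

For Theorem 12, the sum in (4) contains only active indices. The inactive components of $\Delta z$ enter linearly and can be eliminated by substitution, so $\tilde F$ again has an abs-normal form.

For Theorem 13, identity (15) also holds in the inactive components, because $\sigma_i^d=\sigma_i^*$ there.

For Theorem 14, the terms of (16) with $i\notin\alpha^*$ vanish by (3). □

Under LIKQ, Theorem 16 yields Theorems 47, 50 and 51 of [10].

## 6. Conclusion and Outlook

The necessary conditions for abs-normal NLPs extend to all local minimizers once the unique multiplier is replaced by a continuous field. No kink qualification is required. The fields reduce to the known multiplier under LIKQ, and with equality constraints they can exclude points that pass the branchwise and directional multiplier rules. At first order, they imply every necessary condition on the piecewise linearization.

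As in all Fritz John conditions, the objective multiplier may vanish. We give no general algorithm for deciding whether a field exists, although the consequences in Lemma 8(b) can be checked by finitely many linear programs. Theorem 12 may change the abs-normal form. It does not identify the strongest condition in terms of the fixed matrices $\partial_1c$ and $\partial_2c$. That question, and a converse at second order, are left open.
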